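# Trading low intrinsic dimension for coordinate sparsity in compositional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compositional models of Nagler and Langer (2026) combine two assumptions: a component may depend on few coordinates, or it may act on a set of low Minkowski dimension. We ask whether the second assumption can be reduced to the first, and at what cost. We write every $s$-Hölder function on a set $\mathcal M\subset[0,1]^D$ of Minkowski dimension $d$ exactly as a coordinate-sparse composition. If components of smoothness below one are allowed, the ratio $d/s$ that governs learning rates becomes $(d+1-d/D)/s$ in the worst case. If all components must be Lipschitz, it becomes $d/(s-1+d/D)$, up to an explicit rounding term. These values are sharp whenever they exceed $1$ and $2$, respectively. In high ambient dimension, the cost is therefore one dimension in the first case and one derivative in the second. For each individual set, we identify the threshold through a localized Minkowski dimension. The lower bounds hold for compositions of any depth and width.

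## 1 Introduction

Explanations of why deep networks succeed in high dimension rest on structural assumptions. It is therefore useful to know which of these assumptions really differ.

Smoothness alone gives the regression rate $n^{-2/(2+D/s)}$, which deteriorates with the input dimension $D$. One remedy is to assume that the target is a composition of functions of few variables. The ratio $D/s$ is then replaced by the worst ratio of variables to effective smoothness among the components (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Another remedy is to assume that the inputs lie in a set of Minkowski dimension $d$, which gives the ratio $d/s$ (Nakada and Imaizumi, 2020).

Nagler and Langer (2026) merge the two. Their components satisfy coordinate sparsity (C), smoothness of order at least one (S), and a bound on the Minkowski dimension of their inputs (M). They also point out that a function can be rewritten with simpler components, as when $xy$ is expressed through squares. This raises the question of whether (M) adds anything. Can a smooth function on a low-dimensional set always be rewritten using only (C) and (S), with the same ratio?

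The closest earlier results concern superpositions and embeddings. Kolmogorov (1957) writes any continuous function through univariate functions and sums, and Fridman (1967) makes the inner functions Lipschitz. The outer functions are merely continuous, so no ratio results. Schmidt-Hieber (2021) transfers smoothness $s\le1$ to the outer function, but uses discontinuous inner functions. Other works assume a regular outer function (Lai and Shen, 2021) or give approximate representations (Song et al., 2025). For Lipschitz targets, the embedding theorem of Hunt and Kaloshin (1999) yields a ratio of about $8d$. On the negative side, Vitushkin (1954) and Kolmogorov and Tikhomirov (1959) show that superpositions cannot lower the ratio. Their arguments do not show that it ever has to rise.

Our contributions are the following.

- **Exact representations on arbitrary sets.** Theorem 3.1 represents all $s$-Hölder functions on $\mathcal M$ with Lipschitz inner functions and outer functions of explicit smoothness. The inner functions are drawn at random, without knowledge of the set or the target.
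- **A sharp threshold for every set.** Theorem 4.1 shows that the attainable ratio is governed by a localized Minkowski dimension, which can exceed the usual one.
- **The cost of removing (M).** Condition (M) can be removed from the whole compositional class at the cost of one derivative per component (Corollary 4.3). Corollary 4.2 shows that this cost is unavoidable in high ambient dimension.
- **Additive regression on random features.** Section 5 derives rates that do not involve $D$ in the exponent for a linear least squares estimator.

## 2 Preliminaries

Throughout, $s\ge1$ and $\mathcal M\subset[0,1]^D$ is nonempty.

**Definition 2.1 (Hölder spaces).** Let $K$ be a cube or $\mathbb R^t$, and let $\beta>0$. The Banach space $\mathcal H_\beta(K)$ consists of the functions with bounded derivatives up to order $\lceil\beta\rceil-1$, those of top order being Hölder with exponent $\beta-\lceil\beta\rceil+1$. In particular, $\mathcal H_1$ consists of the bounded Lipschitz functions.

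**Definition 2.2 (Sparse models).** A *sparse model* is a real-valued composition $g_\ell\circ\dots\circ g_1$ in which each component $g_{ij}$ of $g_i$ depends on $t_{ij}\ge1$ coordinates and lies in $\mathcal H_{\beta_{ij}}(\mathbb R^{t_{ij}})$. Its *architecture* consists of the depth, the widths, the coordinate sets and the numbers $\beta_{ij}$. Put
$$\gamma_i=\min\{1,\min_j\beta_{ij}\},\qquad \gamma_{<i}=\prod_{k<i}\gamma_k,\qquad \gamma_{>i}=\prod_{k>i}\gamma_k .$$
The *ratio* of the model is
$$R=\max_{i,j}\frac{t_{ij}}{\beta_{ij}\gamma_{>i}} .$$
The model is *Lipschitz* if all $\beta_{ij}\ge1$. A function *has a model on* $\mathcal M$ if it agrees with one at every point of $\mathcal M$.

The rate of Schmidt-Hieber (2020) is $n^{-2/(2+R)}$ up to logarithms. Lipschitz sparse models are those of Nagler and Langer without (M), and their ratio is $\max t_{ij}/\beta_{ij}$. Sums do not affect the ratio, since they are infinitely smooth and can be cut off outside their bounded range of inputs.

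Let $\mathcal N(r,E)$ be the least number of sup-norm balls $B(\mathbf x,r)$ covering $E$, and let $\dim_M$ denote upper Minkowski dimension.

**Definition 2.3 (Localized Minkowski dimension).** For $t\in\mathbb N$, $\dim_t(\mathcal M)$ is the infimum of all $a$ such that
$$\mathcal N\bigl(r,\mathcal M\cap B(\mathbf x,\rho)\bigr)\lesssim \rho^t r^{-a}\qquad\text{for all }\mathbf x\in\mathcal M,\ 0<r\le\rho\le1 .$$

Setting $\rho=r^u$ relates this quantity to the Assouad spectrum $\dim_A^u$ of Fraser and Yu (2018). It equals $\sup_{0<u<1}\{tu+(1-u)\dim_A^u\mathcal M\}$. We only need the following facts.

**Lemma 2.4.** Let $d=\dim_M(\mathcal M)$ and $\theta=1-d/D$.

1. We have $\max\{t,d\}\le\dim_t(\mathcal M)\le d+t$. If $t\le D$, then $\dim_t(\mathcal M)\le d+\theta t$.
2. If $\mathcal N(r,\mathcal M\cap B(\mathbf x,\rho))\lesssim(\rho/r)^d$, as for compact smooth manifolds, then $\dim_t(\mathcal M)=\max\{t,d\}$.
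3. For any $0<d<D$, the set $\mathcal M_d=\bigcup_{j\ge1}\bigl(2^{-j}\mathbb Z^D\cap[0,2^{-\theta j}]^D\bigr)$ has Minkowski dimension $d$, and $\dim_t(\mathcal M_d)=d+\theta t$ for $t\le D$.

**Notation.** We write $\lesssim$ and $\asymp$ for inequalities and equalities up to constants. A map is *additive* if it has the form $\sum_i\psi_i(x_i)$. A property holds for *generic* $f$ if it holds outside a meagre subset of $\mathcal H_s([0,1]^D)$.

## 3 Representation of smooth functions on sets with low dimension

### 3.1 Main result

**Theorem 3.1.** Let $t\in\mathbb N$, $a>t$ and $0<\beta<ts/a$. There are $Q\in\mathbb N$, indices $i_q$, and random additive Lipschitz maps $\Psi_q\colon[0,1]^D\to\mathbb R^t$ and $\tilde\Psi_q\colon[0,1]^D\to\mathbb R$, all constructed from $(D,s,t,a,\beta)$ alone, with the following property.

Suppose $\dim_t(\mathcal M)<a$. Then, almost surely, every $f\in\mathcal H_s([0,1]^D)$ satisfies
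$$f(\mathbf x)=\sum_{q=1}^Q g_q\bigl(\Psi_q(\mathbf x)\bigr)+\sum_{q=1}^Q\tilde g_q\bigl(\tilde\Psi_q(\mathbf x),x_{i_q}\bigr)\qquad\text{for all }\mathbf x\in\mathcal M,\tag{1}$$
with $g_q\in\mathcal H_\beta(\mathbb R^t)$ and $\tilde g_q\in\mathcal H_1(\mathbb R^2)$ depending linearly and boundedly on $f$. If $\beta<1$, the second sum is absent.

The right side of (1) is a sparse model with four layers: univariate functions, sums, outer functions, and a sum. If $t=1$ and $\beta<1$, its ratio is $1/\beta$. If $\beta\ge1$, it is Lipschitz with ratio $\max\{2,t/\beta\}$. Table 1 compares the theorem with earlier work.

| Reference | Set | Inner maps | Outer smoothness |
|---|---|---|---|
| This work | arbitrary | additive, Lipschitz | any $\beta<ts/\dim_t(\mathcal M)$, as in (1) |
| Kolmogorov (1957), Fridman (1967) | cube | additive, Lipschitz | continuous |
| Schmidt-Hieber (2021) | cube | additive, discontinuous | $s\log2/(D\log3)$, for $s\le1$ |
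| Hunt and Kaloshin (1999) | Minkowski dimension $d$ | linear, $t>2d$ | any $\beta<s(1-2d/t)$, for $s\le1$ |

*Table 1: Exact representations of $s$-Hölder functions.*

### 3.2 Optimality

A sparse model cannot spend all its complexity on one small ball, because the first layers map that ball to a small set. A set of low Minkowski dimension can nevertheless have most of its points, at a given resolution, in such a ball. The next result quantifies this obstruction.

**Proposition 3.2.** Fix an architecture. Suppose that the functions having a model of this architecture on $\mathcal M$ form a nonmeagre subset of $\mathcal H_s([0,1]^D)$. Then, for $\mathbf x\in\mathcal M$ and $0<r\le\rho\le1$,
$$\mathcal N\bigl(r,\mathcal M\cap B(\mathbf x,\rho)\bigr)\lesssim\log(2/r)+\max_{i,j}\Bigl(\rho^{\gamma_{<i}}\,r^{-s/(\beta_{ij}\gamma_{>i})}\Bigr)^{t_{ij}}.\tag{2}$$

The case $\rho=1$ is the entropy and category argument of Kolmogorov and Tikhomirov. Smaller balls give the matching lower bounds in Section 4.

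### 3.3 Outline and main tools for the proof of Theorem 3.1

We expand $f$ in piecewise polynomials on increasingly fine grids. Each is a bounded sum of terms $c(\mathbf v)w_1\cdots w_J$, where $\mathbf v$ is a grid vertex near $\mathbf x$ and the $w_k$ are univariate. Random projections assign short addresses to the vertices near $\mathcal M$. This is the only place where $\dim_t(\mathcal M)$ enters.

Near the address of $\mathbf v$, we let the outer function be a monomial of degree $J$ with coefficient proportional to $c(\mathbf v)$. A $J$-fold finite difference, with steps proportional to the $w_k$, then returns the desired term exactly.

The difficulty is to serve infinitely many grids with finitely many functions. Before an inner function is reused, we turn it into a staircase whose plateau values are periods of the next outer function. This disturbs the earlier terms. We expand the disturbance in products from a bounded list of univariate functions and cancel it at the next level. When $\beta\ge1$, the linear part of the disturbance is too large for this. We cancel it one level in advance through the second sum in (1).

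*Differences to previous proof strategies.* Staircases and separated addresses are Kolmogorov's ideas. Controlling slopes through staircases with unequal ramps follows the ideas of Fridman (1967) and Kahane (1975). Feeding errors forward along supergeometric scales is familiar from Nash–Moser iteration (Moser, 1961). Kolmogorov's iteration reduces the error by a constant factor per scale. Our finite differences are exact also between the plateaus, which gives the polynomial gain needed for sharp exponents.

## 4 Compositional models without the dimension condition

Combining the two results gives the threshold for each set.

**Theorem 4.1.**

1. If $R>\max\{1,\dim_1(\mathcal M)/s\}$, every $f\in\mathcal H_s([0,1]^D)$ has a sparse model on $\mathcal M$ of ratio at most $R$. If $1\le R<\dim_1(\mathcal M)/s$, a generic $f$ has none.
2. Let $k\ge2$ be an integer. If $k>\dim_k(\mathcal M)/s$, every $f\in\mathcal H_s([0,1]^D)$ has a Lipschitz sparse model on $\mathcal M$ of ratio at most $k$. If $k<\dim_k(\mathcal M)/s$, a generic $f$ has none.

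In the negative statements, the architecture may depend on $f$.

Let $R(\mathcal M)$ be the infimum of all $R$ such that every $f\in\mathcal H_s([0,1]^D)$ has a sparse model on $\mathcal M$ of ratio at most $R$. Define $R_{\rm Lip}(\mathcal M)$ in the same way with Lipschitz models.

**Corollary 4.2.** Let $0<d<D$, $\theta=1-d/D$ and $k^*=d/(s-\theta)$. Take suprema over all $\mathcal M$ with $\dim_M(\mathcal M)=d$.

1. If $s<d+\theta$, then $\sup R(\mathcal M)=(d+\theta)/s$.
2. We have
$$\frac{d+\theta\lceil k^*\rceil}{s}\le\sup R_{\rm Lip}(\mathcal M)\le\max\Bigl\{2,\frac{d+\theta(\lfloor k^*\rfloor+1)}{s}\Bigr\}.$$
Both fractions lie in $[k^*,k^*+1)$. The bounds coincide if $k^*>2$ is not an integer.

**Example.** Let $D=1000$ and $d=10$. For $s=2$, condition (M) gives the ratio $5$. The best guarantee for sparse models is $5.495$, and for Lipschitz sparse models it is $9.95$. For $s=1$, the three values are $10$, $10.99$ and $1000$. In the last case, no rewriting improves on using $f$ itself as a single component.

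The quantity $d+\theta t$ also appears in the bound $td/(d+\theta t)$ of Falconer and Howroyd (1996) for the dimension of typical $t$-dimensional projections.

Lipschitz models can be composed without increasing the ratio. Hence (M) can be removed from all layers at once.

**Corollary 4.3.** Let $f=g_\ell\circ\dots\circ g_1$ on $\mathcal M$. Suppose each $g_{ij}$ is $s_{ij}$-Hölder on a cube, with $s_{ij}>1$, and that its inputs form a set of Minkowski dimension at most $d_{ij}$. Then $f$ has a Lipschitz sparse model on $\mathcal M$ of depth $4\ell$ and ratio at most
$$\max\Bigl\{2,\ 1+\max_{i,j}\Bigl\lfloor\frac{d_{ij}}{s_{ij}-1}\Bigr\rfloor\Bigr\}.$$

*Proof.* Call this integer $k$. Then $ks_{ij}>d_{ij}+k$ for all $i,j$. After rescaling its cube, Lemma 2.4 and Theorem 3.1 with $t=k$ and $\beta=1$ replace $g_{ij}$ by a four-layer Lipschitz model of ratio $k$. The replacement is exact on the inputs of $g_{ij}$, so the composition is unchanged on $\mathcal M$. ∎

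## 5 Application to nonparametric regression

Suppose we observe $n$ independent copies of $(\mathbf X,Y)$, where $Y=f_0(\mathbf X)+\epsilon$, the noise is centered Gaussian and independent of $\mathbf X\in\mathcal M$, and $\|f_0\|_{\mathcal H_s}\le C$.

**Corollary 5.1.** Let $a>\dim_1(\mathcal M)$ and $0<\beta<\min\{1,s/a\}$. Draw $\Psi_q$ as in Theorem 3.1 with $t=1$, and put $K=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$. Let $\hat f$ be the least squares estimator over the span of the functions $\mathbf 1\{\lfloor K\Psi_q(\mathbf x)\rfloor=j\}$, truncated at $\pm C$. For almost every draw of the features,
$$\mathbb E\|\hat f-f_0\|^2_{L^2(\mathbb P_{\mathbf X})}\lesssim(\log n/n)^{2\beta/(2\beta+1)} .$$

*Proof.* The span has dimension $\lesssim K$. By (1), it approximates $f_0$ on $\mathcal M$ with error $\lesssim K^{-\beta}$. Apply Lemma C.2. ∎

For $s\le d+1$, an additive model in finitely many random features thus attains the rate $n^{-2s/(2s+d+1)}$ on any set of Minkowski dimension $d>0$. The constant depends on the set and on the draw.

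## 6 Discussion

Condition (M) does enlarge the compositional class at a given ratio. The gain comes from sets that are concentrated unevenly across scales. For the regular sets of Lemma 2.4(2) with $d>s$, sparse models already attain every ratio above $d/s$.

Several cases are not settled here. We do not treat equality in Theorem 4.1, and our constructions do not reach ratios below $1$, or below $2$ for Lipschitz models. For an individual set, Theorem 4.1 decides only integer ratios in the Lipschitz case. Finally, the number $Q$ in our construction is very large and grows as $\beta$ approaches its limit. The results compare model classes and do not provide a practical architecture.

## Appendix A. Proofs of the main results

In the appendices, $\Lambda,\Gamma,\lambda,Z$ are powers of two, and "grid $\Lambda$" means the partition into cells of side $1/\Lambda$. Except in Lemma C.2, $n\ge s$ is a fixed polynomial degree. We use the following objects.

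*Lattice functions.* $\mathcal L(\Lambda)$ is the additive group of continuous functions on $[0,1]$ that are piecewise affine on grid $\Lambda$, with all slopes and the value at $0$ in $\Lambda^{-1}\mathbb Z$. It increases with $\Lambda$. For $\lambda\ge\Lambda$, its members map points of $\lambda^{-1}\mathbb Z$ into $(\Lambda\lambda)^{-1}\mathbb Z$.

*Piecewise smooth functions.* $\mathcal V(\Lambda)$ consists of the continuous functions on $[0,1]^D$ that are $C^{n+1}$ on each closed cell of grid $\Lambda$. Its norm is $\|h\|_\Lambda=\max_{|\alpha|\le n+1}\Lambda^{-|\alpha|}\|\partial^\alpha h\|_\infty$, with derivatives taken cellwise. The spaces increase and the norms decrease with $\Lambda$. We have $\|hh'\|_\Lambda\lesssim\|h\|_\Lambda\|h'\|_\Lambda$, and $\|h\|_\Lambda\lesssim\|h\|_\infty$ if $h$ is affine on each cell.

*Interpolation.* $I_\Gamma$ is cellwise tensor-product interpolation of degree $n$ on grid $\Gamma$, at equispaced nodes including the endpoints. Its output is continuous.

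*Hats.* For a residue $r$ modulo $3$, put $b_{\Gamma,r}(u)=\sum_{j\equiv r}(1-|\Gamma u-j|)_+$. For a residue vector $\mathbf r$, let $\Pi(\Gamma,\mathbf r)$ be the set of formal products of at most $(n+1)D$ factors $b_{\Gamma,r}(x_i)$ that include $b_{\Gamma,r_1}(x_1),\dots,b_{\Gamma,r_D}(x_D)$. Where such a product is nonzero, there is a unique $\mathbf v_{\mathbf r}(\mathbf x)\in\{0,\dots,\Gamma\}^D$ congruent to $\mathbf r$ with $\|\Gamma\mathbf x-\mathbf v_{\mathbf r}(\mathbf x)\|_\infty<1$. Elsewhere, terms containing the product are read as zero.

### A.1 Proof of Theorem 3.1

**Step 0: Parameters.** Put $\gamma=\min\{\beta,1\}$. Let $\nu=1$ if $\beta<1$, and $\nu=2$ otherwise. Choose $\sigma\in(\gamma,\nu)$, and then $\kappa\in(1,2]$ with $\kappa\sigma<\nu$ and $\kappa\beta a<ts$. Choose $m\in\mathbb N$ so large that $\eta=\kappa^{-m}$ satisfies
$$\begin{gathered}(1-\eta)\nu>\kappa\sigma,\qquad \beta(a/t+3\eta)<s/\kappa,\\ 1+(2D+1)\eta<\min\{\kappa,\sigma/\gamma\},\qquad (2a+2D+3)\eta<1.\end{gathered}\tag{3}$$
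Finally, choose an integer $n\ge s$ with
$$\eta(\kappa-1)(n+1)\ge\eta+2\kappa^{2m+1}.\tag{4}$$

Let $\lambda_l=2^{\lceil\kappa^l\rceil}$. The construction runs through levels $l\ge l_0$. At level $l$ we write
$$\lambda=\lambda_l,\quad\Lambda=\lambda_{l-m}\asymp\lambda^\eta,\quad\Gamma_-=\lambda_{l-m+1}\asymp\lambda^{\kappa\eta},\quad\Gamma_+=\lambda_{l+m}\asymp\lambda^{1/\eta},\quad P=\frac1{\Lambda\lambda}.$$
Implicit constants in this subsection do not depend on $l$, $l_0$, $\mathcal M$, $f$ or the random draw. We take $l_0$ so large that the strict inequalities between exponents absorb these constants and all factors $2^{O(l)}$.

**Step 1: Staircases.** Let $\zeta=2^{-l}$. In each cell of the one-dimensional grid $\lambda$, place four closed intervals, called *ramps*, with colours $0,1,2,3$ in this order. Each is preceded by a gap of length $\zeta/(16\lambda)$. One ramp is *long*, of length $(1-\zeta+\zeta^2)/\lambda$. The other three have length $\zeta/(16\lambda)$. A final gap of length at least $\zeta/(16\lambda)$ remains.

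If the cell lies in a ramp of level $l-4m$, the long ramp has the colour of that ramp. Otherwise it has colour $0$.

For each colour $c$, let $\varphi_c$ be continuous with $\varphi_c(0)=0$ and the following slopes:

- $0$ outside the ramps of colour $c$;
- $16/\zeta$ on a short ramp of colour $c$;
- on a long ramp of colour $c$, first $1+\zeta$ for a length $(1-\zeta)/\lambda$, and then $1$.

The rise in each cell is $1/\lambda$. Hence $\varphi_c$ maps each cell onto itself, and takes values in $\lambda^{-1}\mathbb Z$ outside the ramps of colour $c$.

Let $\chi_0(0)=0$. Let $\chi_0$ rise linearly to $1$ directly after each ramp of colour $1$ and fall linearly to $0$ directly after each ramp of colour $3$, each time over a length $\zeta/(16\lambda)$. Put $\chi_1=1-\chi_0$. Then $\chi_e$ vanishes on the ramps of colours $2e$ and $2e+1$, and
$$\chi_0^2(3-2\chi_0)+\chi_1^2(3-2\chi_1)=1.\tag{5}$$
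All these functions lie in $\mathcal L(\lambda^2)$.

**Step 2: Codes, letters and atoms.** A *code* on grid $\Gamma$ is a map $z(\mathbf v)=\sum_iz_i(v_i)$ with $z_i\colon\{0,\dots,\Gamma\}\to\{0,\dots,Z\}^{t'}$. We use two kinds.

- The *coarse code* has $\Gamma=\Gamma_-$, $t'=1$, $Z=(2\Gamma)^D$ and $z_i(j)=j(2\Gamma)^{i-1}$. It is injective.
- The *fine codes* are the $N$ random codes of Lemma B.2, with $\Gamma=\Gamma_+$, $t'=t$ and $Z\asymp\Gamma^{a/t+\eta}$.

In both cases $Z\ge\Gamma$, and consecutive values of $z_i$ differ by at most $2Z/\Gamma$. Let $A_{i,r}(u)$ equal $z_i(j)$ when $|\Gamma u-j|\le1$, for $j\equiv r$ in $\{0,\dots,\Gamma\}$. Interpolate affinely between these intervals and extend constantly to the ends of $[0,1]$.

The *letters* of level $l$ are the univariate functions
$$\chi_e,\qquad\frac{3-2\chi_e}4,\qquad\lambda(\varphi_c(u)-u)\,\mathbf 1\{\lfloor\Lambda u\rfloor\equiv e\bmod2\},\qquad\frac{b_{\Gamma_\pm,r}}{\Gamma_\pm},$$
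together with the components of $A_{i,r}/Z$ for all codes. Their number does not depend on $l$. They are continuous, bounded by $1$, piecewise affine on grid $\Gamma_+$, and have slopes $\lesssim2^l\lambda$. Letters of levels below $l_0$ are set to zero.

A *word* of level $l$ is a formal, possibly empty, product of at most $n$ factors $w(x_i)$, where $w$ is a letter of a level in $[l-2m+1,l-1]$.

A *pattern* consists of a code $z$ on a grid $\Gamma$, a residue vector $\mathbf r$, a product $\pi\in\Pi(\Gamma,\mathbf r)$ and a word $\mu$. An array $C\colon\{0,\dots,DZ\}^{t'}\to\mathbb R$ defines the *atom*
$$C\bigl(z(\mathbf v_{\mathbf r}(\mathbf x))\bigr)\,\pi(\mathbf x)\,\mu(\mathbf x).$$
We use all patterns of the following types.

- *Target patterns* have a fine code and the empty word.
- *Repair patterns* have the coarse code and any word.
- *Carrier patterns*, used only if $\nu=2$, have the coarse code, the empty word and an additional index $i$. Their arrays may depend on a parameter $u$, which is set to $x_i$.

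We identify patterns of different levels by labelling letters with their level relative to $l$. The number of patterns is then independent of $l$.

**Step 3: Blocks.** Create one *block* for each pattern, each $\mathbf e\in\{0,1\}^D$ and each residue class of levels modulo $4m$. At a level in its class, list the univariate factors of $\pi\mu$, followed by
$$\chi_{e_i}(x_i),\qquad\chi_{e_i}(x_i),\qquad(3-2\chi_{e_i}(x_i))/4\qquad(i=1,\dots,D).$$
Call this list $w_1,\dots,w_J$.

The block consists of an additive *address* $\mathbf y\colon[0,1]^D\to\mathbb R^{t'}$, scalar *steps* $\tau_1,\dots,\tau_J$, and a *table* $g\colon\mathbb R^{t'}\to\mathbb R$. The step $\tau_k$ depends only on the coordinate of $w_k$. The output is
$$\Delta_{\tau_1}\cdots\Delta_{\tau_J}g(\mathbf y)=\sum_{S\subset\{1,\dots,J\}}(-1)^{J-|S|}g(\mathbf y_S),\qquad\mathbf y_S=\mathbf y+\Bigl(\sum_{k\in S}\tau_k,0,\dots,0\Bigr).$$
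Carrier tables have the further argument $u=x_i$, which we suppress.

The *inner functions* of the block are its steps and the univariate scalar summands of $\mathbf y$. Those depending on $x_i$ get colour $2e_i$, except that the step for the second copy of $\chi_{e_i}(x_i)$ gets colour $2e_i+1$. Initially, all inner functions and tables are zero.

Fix a power of two $W\ge\max\{2D,2J+4\}$ for all blocks, and put $\delta=P/(W^2Z)$. At each level in its class, a block is updated as follows. An inner function $\psi$ of colour $c$ becomes
$$\psi\circ\varphi_c+\xi.\tag{6}$$
Here $\xi=\delta w_k$ for the step $\tau_k$. For the address, $\xi$ is the relevant component of $W\delta A_{i,r_i}$. Given an array $C$, we add to the table the function
$$g^{\rm new}(\mathbf y)=4^D\sum_{\mathbf z}\sum_{\mathbf k\in\mathbb Z^{t'}}C(\mathbf z)\,\vartheta\Bigl(\frac{\mathbf y-W\delta\mathbf z-P\mathbf k}\delta\Bigr),$$
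where $\vartheta$ is smooth, is supported in $[-J-1,J+1]^{t'}$, and equals $y_1^J/J!$ on $[-J,J]^{t'}$. The centres are distinct points of $W\delta\mathbb Z^{t'}$, so the bumps have disjoint supports. For fixed $\alpha$ and $b$, it follows that
$$\|\partial^\alpha g^{\rm new}\|_\infty\lesssim\|C\|_\infty\delta^{-|\alpha|},\qquad\|g^{\rm new}\|_{\mathcal H_b}\lesssim\|C\|_\infty\delta^{-b}.\tag{7}$$

Each $\xi$ is a letter multiplied by a power of two in $[\delta,P]$. All denominators in (6) are therefore powers of two of size $\lesssim\Gamma_+^{2a+2D+3}$. By (3) and induction, the updated inner functions lie in $\mathcal L(\lambda_{l+2m})$, and $\delta\ge1/\lambda_{l+2m}$. Since a block is updated every $4m$ levels, its inner functions lie in $\mathcal L(\Lambda)$ just before each update.

**Lemma A.1.** With the updated inner functions, $\Delta_{\tau_1}\cdots\Delta_{\tau_J}g^{\rm new}(\mathbf y)$ equals the atom times $\prod_i\chi_{e_i}(x_i)^2(3-2\chi_{e_i}(x_i))$.

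*Proof.* Outside the ramps of colour $c$, the function $\psi\circ\varphi_c$ takes values in $P\mathbb Z$. Also, $g^{\rm new}$ is $P$-periodic in each variable.

Suppose some $x_i$ lies in a ramp of colour $2e_i$ or $2e_i+1$. Then $\chi_{e_i}(x_i)=0$. Of the two steps belonging to $\chi_{e_i}(x_i)$, the one of the other colour lies in $P\mathbb Z$. Its difference operator annihilates $g^{\rm new}$, so both sides vanish.

Otherwise, all terms $\psi\circ\varphi_c$ drop out by periodicity. What remains is
$$\Delta_{\delta w_1}\cdots\Delta_{\delta w_J}\,g^{\rm new}\Bigl(W\delta\sum_iA_{i,r_i}(x_i)\Bigr).$$
If some $w_k$ vanishes, both sides vanish. If none does, then $\sum_iA_{i,r_i}(x_i)=z(\mathbf v_{\mathbf r}(\mathbf x))$, and all evaluation points lie in the polynomial part of one bump. The value is $4^DC(z(\mathbf v_{\mathbf r}(\mathbf x)))\prod_kw_k$, as claimed. ∎

By (5), the $2^D$ blocks of a pattern together contribute exactly the atom through their new tables. We say that they *install* it. For carrier blocks, apply the lemma for each fixed $u$.

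**Step 4: The inner functions are Lipschitz.** Rule (6) involves neither $f$ nor $\mathcal M$. Fix an inner function of colour $c$, and let $p_l$ be its change at level $l$. In this step, levels run through the residue class of its block.

The old function is affine on each cell of grid $\lambda_l$, and $\varphi_{l,c}$ preserves these cells. The slope after level $l$ is therefore, almost everywhere,
$$\sum_{j\le l}\xi_j'\,\Phi_{j,l},\qquad\Phi_{j,l}=\prod_{j<k\le l}\varphi_{k,c}' .$$
Every factor is $0$ or at least $1$. If $\varphi'_{k,c}(u)\ne0$, then colour $c$ is long in the cell of level $k+4m$ containing $u$, so the next factor is at most $1+2^{-k-4m}$. Only the first factor of a nonzero product can be large, and it is $\lesssim2^j$.

Hence $l\mapsto\Phi_{j,l}(u)$ is nondecreasing until it possibly drops to zero for good, and its total variation is $\lesssim2^j$. Since $|\xi_j'|\lesssim2^j/\lambda_{j-m}$, we obtain
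$$\sum_l|p_l'(u)|\lesssim\sum_j\frac{4^j}{\lambda_{j-m}}\lesssim1\qquad\text{for almost every }u.\tag{8}$$
So the inner functions have slopes $\lesssim1$ at all levels.

Next, $\psi\circ\varphi_c-\psi=\psi'(u)(\varphi_c(u)-u)$. For each parity $e$, extend $\psi'/\lambda$ from the cells of grid $\Lambda$ with that parity to a continuous piecewise affine function of size $\lesssim1/\lambda$. Using the third family of letters, we get
$$p_l=\sum_wa_w\,w,\qquad\|a_w\|_\Lambda\lesssim1/\lambda,\tag{9}$$
where $w$ runs over the letters of levels in $[l-2m+1,l]$. In particular, $\|p_l\|_\infty\lesssim1/\lambda_l$. The inner functions converge uniformly to Lipschitz functions.

**Step 5: Choice of the arrays.** Let $\dim_t(\mathcal M)<a$. Almost surely, the conclusion of Lemma B.2 holds for $\Gamma_+$ at all levels $l\ge l_1$, for some $l_1\ge l_0$. Put
$$F_l=0\ \ (l<l_1),\qquad F_{l_1}=I_{\lambda_{l_1+m}}f,\qquad F_l=I_{\lambda_{l+m}}f-I_{\lambda_{l+m-1}}f\ \ (l>l_1).$$
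By Lemma B.1, $f=\sum_lF_l$ uniformly. The construction will be linear in $f$, so we may assume that $\|f\|_{\mathcal H_s}$ is below a constant depending on $l_1$. Then $\|F_l\|_\infty\le\Gamma_+^{-s/\kappa}$ at every level.

The update at level $l$ moves each argument $\mathbf y_S$ by some $\mathbf p_S$. This changes the contribution of the old tables. Taylor expansion to order $n$ gives
$$\sum_{\text{updated blocks}}\ \sum_S(-1)^{J-|S|}\bigl[g(\mathbf y_S+\mathbf p_S)-g(\mathbf y_S)\bigr]=K_l+G_l+T_l'.$$
Here $G_l$ collects the terms of orders $\nu,\dots,n$, and $T_l'$ is the remainder. If $\nu=1$, then $K_l=0$. If $\nu=2$, then
$$K_l=\sum_\psi H_{l,\psi}(\mathbf x)\,p_{l,\psi}(x_{i(\psi)})$$
is the linear term. The sum runs over the updated inner functions, and $H_{l,\psi}$ is a signed sum of first derivatives of an old table at the points $\mathbf y_S$. The blocks updated at level $l+1$ do not change at level $l$, so $K_{l+1}$ is already known at level $l$.

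At level $l$ we are given an error to be repaired, $E_l=\sum_\mu h_{l,\mu}\,\mu$, where $\mu$ runs over the words of level $l$. We start with $E_{l_0}=0$. Using Lemma B.1(2), we install three functions.

1. The target blocks install $F_l$ on $\mathcal M$. For each vertex near $\mathcal M$, choose one fine code that isolates it, and store its coefficients in the arrays of that code. All other entries are zero.
2. The repair blocks install $\sum_\mu(I_{\Gamma_-}h_{l,\mu})\,\mu$.
3. If $\nu=2$, the carrier blocks install $-\sum_\psi(I_{\Gamma_-}H_{l+1,\psi})\,p_{l+1,\psi}$. If $C_\psi$ are the arrays for $I_{\Gamma_-}H_{l+1,\psi}$, the blocks with index $i$ use
$$C(\mathbf z,u)=-\sum_{\psi:\,i(\psi)=i}C_\psi(\mathbf z)\,p_{l+1,\psi}(u).\tag{10}$$

Collect all remainders in
$$T_l=T_l'-\sum_\mu(h_{l,\mu}-I_{\Gamma_-}h_{l,\mu})\,\mu+\sum_\psi(H_{l+1,\psi}-I_{\Gamma_-}H_{l+1,\psi})\,p_{l+1,\psi},$$
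omitting the last sum if $\nu=1$. Put $T_l=0$ for $l<l_0$, and define
$$E_{l+1}=-G_l-T_{l-2m}.$$

Let $O_l$ be the total output of all blocks after level $l$. On $\mathcal M$ we have
$$O_l-O_{l-1}=F_l+E_l+G_l+K_l-K_{l+1}+T_l.$$
Since $K_{l_0}=0$, summation gives
$$O_l=\sum_{j\le l}F_j+G_l-K_{l+1}+\sum_{j=l-2m}^lT_j\qquad\text{on }\mathcal M.\tag{11}$$

**Step 6: Induction.** We show that, at every level, $E_l$ has the stated form and
$$\|h_{l,\mu}\|_\Lambda\le\lambda^{-\sigma},\qquad\|C\|_\infty\le\begin{cases}2^{-l}\delta^\beta&\text{for target blocks},\\2^{-l}\delta^\gamma&\text{for all other blocks}.\end{cases}\tag{12}$$
Assume the first bound up to level $l$, and the second below level $l$.

*Arrays.* For target blocks, $\|C\|_\infty\lesssim\Gamma_+^{-s/\kappa}$ and $1/\delta\lesssim\Gamma_+^{a/t+3\eta}$. For the other blocks, $1/\delta\lesssim\lambda^{1+(2D+1)\eta}$. Repair arrays are $\lesssim\lambda^{-\sigma}$.

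If $\nu=2$, then $\gamma=1$. By (7) and (12), all old tables have $\mathbf y$-gradients $\lesssim1$. Hence $\|H_{l+1,\psi}\|_\infty\lesssim1$ and
$$\|C_\psi\|_\infty\lesssim1,\tag{13}$$
with a constant that is the same at all levels. So the carrier arrays are $\lesssim1/\lambda_{l+1}\asymp\lambda^{-\kappa}$. In all three cases, (3) gives the second bound in (12).

*Old tables.* Consider a block that is to be updated at level $l$ or $l+1$. Its earlier updates took place at levels at most $l+1-4m$. Its inner functions are thus piecewise affine on grid $\Lambda$, with slopes $\lesssim1$, and all its earlier values of $\delta$ are at least $1/\Lambda$.

By (7) and (12), its table satisfies $|\partial_{\mathbf y}^\alpha g|\lesssim\Lambda^{|\alpha|}$ for $|\alpha|\le2n+2$. A carrier table is also piecewise affine in $u$ on grid $\Lambda$, and $\partial_u\partial^\alpha_{\mathbf y}g$ obeys the same bound by (8), (10) and (13). The chain rule gives
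$$\|(\partial_{\mathbf y}^\alpha g)(\mathbf y_S)\|_\Lambda\lesssim\Lambda^{|\alpha|},\qquad|\alpha|\le n.\tag{14}$$

*Taylor terms.* By (9) and (14), $G_l$ is a sum of products of at most $n$ letters of levels in $[l-2m+1,l]$. The coefficients have $\mathcal V(\Lambda)$-norm
$$\lesssim(\Lambda/\lambda)^\nu\asymp\lambda^{-(1-\eta)\nu}.$$
Letters of level $l-2m+1$ have norm $\lesssim1$ in $\mathcal V(\lambda_{l+1-m})$, so we move them into the coefficients. This writes $G_l$ in the words of level $l+1$. By (3), the coefficients have $\mathcal V(\lambda_{l+1-m})$-norm at most $\frac12\lambda_{l+1}^{-\sigma}$.

*Remainders.* On each cell of grid $\Gamma_+$, the maps $\mathbf y_S$ and $\mathbf p_S$ are affine with slopes $\lesssim1$, and $\|\mathbf p_S\|_{\Gamma_+}\lesssim1/\lambda$. The integral form of the Taylor remainder gives $\|T_l'\|_{\Gamma_+}\lesssim(\Lambda/\lambda)^{n+1}$.

The functions $h_{l,\mu}$ and $H_{l+1,\psi}$ have $\mathcal V(\Lambda)$-norm $\lesssim\Lambda$. The factors $\mu$ and $p_{l+1,\psi}$ have $\mathcal V(\lambda_{l+m+1})$-norm $\lesssim1$. Lemma B.1(1) and (4) now yield
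$$\|T_l\|_{\lambda_{l+m+1}}\lesssim\Lambda(\Lambda/\Gamma_-)^{n+1}\lesssim\lambda_{l+2m+1}^{-2}.$$
Applied at level $l-2m$, this gives $\|T_{l-2m}\|_{\lambda_{l+1-m}}\le\frac12\lambda_{l+1}^{-\sigma}$, because $\sigma<2$. We assign $T_{l-2m}$ to the empty word. This proves the first bound in (12) at level $l+1$ and closes the induction.

**Step 7: The limit.** By (7) and (12), target tables converge in $\mathcal H_\beta(\mathbb R^t)$ and repair tables converge in $\mathcal H_\gamma(\mathbb R)$. Carrier tables converge uniformly. Their partial sums are uniformly Lipschitz in $\mathbf y$ by (7) and (12), and in $u$ by (8), (10) and (13). Their limits therefore lie in $\mathcal H_1(\mathbb R^2)$. All these norms are $\lesssim1$.

In (11), the terms $G_l$, $K_{l+1}$ and the last sum tend to zero uniformly. Hence the limiting output equals $f$ on $\mathcal M$. It is a finite signed sum of tables evaluated at additive Lipschitz maps.

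If $\beta<1$, there are no carrier blocks and $\gamma=\beta$, so every term belongs to the first sum in (1). If $\beta\ge1$, the target blocks form the first sum and the other blocks form the second. Every step was linear in $f$. ∎

### A.2 Proof of Proposition 3.2

A countable union of nowhere dense sets is meagre. So there is a bound on the component norms for which the representable functions are dense in some ball of $\mathcal H_s([0,1]^D)$. Let $f_0$ be the centre of that ball, and let $\mathcal G$ be the class of models with this norm bound. Put $E=\mathcal M\cap B(\mathbf x,\rho)$.

*Packing.* Choose at least $\mathcal N(r,E)$ points of $E$ at mutual distance greater than $r$. At each, place a smooth bump of radius $r/4$ and height $cr^s$. For a small constant $c$, adding any subfamily of these bumps to $f_0$ stays in the ball. Thus $\mathcal G$ contains $2^{\mathcal N(r,E)}$ functions that are $cr^s/2$-separated on $E$.

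*Covering.* On a cube of side $h\lesssim1$ in $\mathbb R^t$, a bounded subset of $\mathcal H_\beta$ has $\varepsilon$-entropy
$$\lesssim\log(2/\varepsilon)+(h\varepsilon^{-1/\beta})^t.$$
To see this, discretize the Taylor polynomial at a corner. Rescaled to the unit cube, the remainder has norm $\lesssim h^\beta$, and Lemma C.1 applies.

The layer $g_i$ is $\gamma_i$-Hölder. The inputs it receives from $E$ therefore lie in one of $\lesssim\rho^{-O(1)}$ fixed cubes of side $\asymp\rho^{\gamma_{<i}}$. Classify the models by these cubes and, for each $(i,j)$, by an $\varepsilon^{1/\gamma_{>i}}$-approximation of $g_{ij}$ on the corresponding projected cube.

For two models in the same class, the discrepancy $\epsilon_i$ on $E$ after layer $i$ satisfies
$$\epsilon_i\lesssim\epsilon_{i-1}^{\gamma_i}+\varepsilon^{1/\gamma_{>i}}.$$
Inductively, $\epsilon_i\lesssim\varepsilon^{1/\gamma_{>i}}$, and so $\epsilon_\ell\lesssim\varepsilon$. Take $\varepsilon$ to be a small multiple of $r^s$. Each class then contains at most one of the separated functions. The logarithm of the number of classes is bounded by the right side of (2). ∎

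### A.3 Proof of Theorem 4.1

For the positive statements, apply Theorem 3.1. In part 1, take $t=1$, $\beta=1/R$ and $\dim_1(\mathcal M)<a<sR$. In part 2, take $t=k$, $\beta=1$ and $\dim_k(\mathcal M)<a<sk$.

For the negative statements, suppose that the functions with a model of ratio at most $R$ form a nonmeagre set. Fix $R'>R$. We can lower all $\beta_{ij}$ to rational numbers while keeping the ratio at most $R'$, and while keeping Lipschitz models Lipschitz. There are countably many rational architectures. Hence (2) holds for one of ratio at most $R'$.

*Part 1.* We claim that $R'\gamma_{<i}\beta_{ij}\gamma_{>i}\ge1$ for all $i,j$. If $\gamma_{<i}=1$, this follows from the definition of the ratio. Otherwise, let $k<i$ be the first index with $\gamma_k<1$. Then
$$1/R'\le\gamma_k\gamma_{>k}=\gamma_{<i}\gamma_i\gamma_{>i}\le\gamma_{<i}\beta_{ij}\gamma_{>i}.$$

Each term in the maximum in (2) is at most $\rho r^{-sR'}$ at $\rho=1$, by the definition of the ratio. By the claim, the same holds at $\rho=r^{sR'}$. Both sides are monomials in $\rho$, so the inequality holds in between. This range contains $[r,1]$, because $sR'\ge1$.

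Since $\rho r^{-sR'}\ge1$, the logarithm in (2) costs only an arbitrarily small power of $r$. Thus $\dim_1(\mathcal M)\le sR'$. Let $R'\downarrow R$.

*Part 2.* Here $R=k$ and all $\gamma_i=1$. A term with $t_{ij}\le k$ is at most $(\rho r^{-s})^k$, because $\beta_{ij}\ge1$ and $\rho r^{-s}\ge1$. A term with $t_{ij}>k$ is at most $\rho^kr^{-sR'}$. As before, $\dim_k(\mathcal M)\le sR'$. Let $R'\downarrow k$. ∎

### A.4 Proof of Corollary 4.2

Part 1 follows from Theorem 4.1(1) and Lemma 2.4.

For the upper bound in part 2, let $t=\lfloor k^*\rfloor+1$, so that $ts>d+\theta t$. If $t\le D$, apply Theorem 3.1 with $a$ close to $d+\theta t$ and $\beta\ge1$ close to $ts/a$. If $t>D$, use $f$ as a single component, of ratio $D/s=(d+\theta D)/s$.

For the lower bound, let $R'>R_{\rm Lip}(\mathcal M_d)$. As in A.3, (2) holds on $\mathcal M_d$ for a Lipschitz architecture of ratio at most $R'$. Take $\mathbf x=0$, $r=2^{-j}/3$ and $\rho=2^{-\theta j}$. The left side of (2) is then at least $2^{jd}$.

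Letting $j\to\infty$, we find a component with $t'$ variables and smoothness $\beta'\ge1$ such that $t'(s/\beta'-\theta)\ge d$. This forces $t'\ge k^*$, and therefore
$$R'\ge\frac{t'}{\beta'}\ge\frac{d+\theta t'}s\ge\frac{d+\theta\lceil k^*\rceil}s.$$
The remaining claims follow from the identity $(d+\theta t)/s=k^*+\theta(t-k^*)/s$. ∎

## Appendix B. Auxiliary results

### B.1 Piecewise polynomials

**Lemma B.1.**

1. For $\Gamma\ge\Lambda$, we have $\|h-I_\Gamma h\|_\Gamma\lesssim(\Lambda/\Gamma)^{n+1}\|h\|_\Lambda$. Also, $\|I_\Gamma h\|_\infty\lesssim\|h\|_\infty$ and $\|f-I_\Gamma f\|_\infty\lesssim\Gamma^{-s}\|f\|_{\mathcal H_s}$.
2. Let $F$ be continuous and, on each cell of grid $\Gamma$, a polynomial of degree at most $n$ in each variable. Then
$$F(\mathbf x)=\sum_{\mathbf r}\sum_{\pi\in\Pi(\Gamma,\mathbf r)}c_{\mathbf r,\pi}(\mathbf v_{\mathbf r}(\mathbf x))\,\pi(\mathbf x),$$
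with coefficients that are linear in $F$ and of size $\lesssim\|F\|_\infty$.

*Proof.* For part 1, rescale a cell to the unit cube and subtract a Taylor polynomial. Interpolation reproduces that polynomial and is bounded from $C^0$ to $C^{n+1}$.

For part 2, use $\sum_{\mathbf r}\prod_ib_{\Gamma,r_i}(x_i)=1$. On the cells adjacent to a vertex $\mathbf v\equiv\mathbf r$, put $u_i=\Gamma x_i-v_i$. There, $F$ lies in the tensor product of the spaces with bases
$$\{1,\ (u_i)_+^j,\ (-u_i)_+^j:\ 1\le j\le n\},$$
where one side is omitted at the boundary of the cube. Equivalence of norms in finite dimension bounds the coefficients. Finally, $(\pm u_i)_+=b_{\Gamma,r_i\pm1}(x_i)$ on these cells. ∎

### B.2 Random codes

**Lemma B.2.** Let $\dim_t(\mathcal M)<a$, $\eta>0$ and $N=\lceil2(D+1)/\eta\rceil$. Draw independent uniform vectors $\omega_i^k\in[0,1]^t$ for $i\le D$ and $k\le N$. For each $\Gamma$, let $Z$ be the least power of two with $Z\ge\Gamma^{a/t+\eta}$, and put
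$$z^k(\mathbf v)=\sum_i\lfloor Zv_i\omega_i^k/\Gamma\rfloor,$$
rounding componentwise. Let $V_\Gamma$ be the set of $\mathbf v\in\{0,\dots,\Gamma\}^D$ with $\|\Gamma\mathbf x-\mathbf v\|_\infty<1$ for some $\mathbf x\in\mathcal M$.

Almost surely, for all large $\Gamma$, every $\mathbf v\in V_\Gamma$ is *isolated* by some $z^k$. This means that $z^k(\mathbf v')\ne z^k(\mathbf v)$ for all other $\mathbf v'\in V_\Gamma$.

*Proof.* Fix $k$ and $\mathbf v\in V_\Gamma$. For $1\le L\le\Gamma$, Definition 2.3 shows that $\lesssim(L/\Gamma)^t\Gamma^a$ points of $V_\Gamma$ lie within distance $2L$ of $\mathbf v$.

A collision with $\mathbf v'$ implies $\|\sum_i(v_i-v_i')\omega_i^k\|_\infty\le D\Gamma/Z$. Suppose $|v_i-v_i'|\ge L$ for some $i$. Conditioning on all vectors except $\omega_i^k$ bounds the probability of a collision by $(2D\Gamma/(ZL))^t$.

Summing over dyadic $L$, the code fails to isolate $\mathbf v$ with probability
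$$\lesssim\Gamma^aZ^{-t}\log(2\Gamma)\lesssim\Gamma^{-\eta/2}.$$
By independence and a union bound, some vertex is isolated by no code with probability $\lesssim\Gamma^{D-N\eta/2}\le\Gamma^{-1}$. This is summable over powers of two, and the Borel–Cantelli lemma applies. ∎

### B.3 Proof of Lemma 2.4

The lower bounds in part 1 follow from taking $\rho=r$ and $\rho=1$. For $d'>d$, the local covering number is $\lesssim\min\{r^{-d'},(\rho/r)^D\}$. This is at most $r^{-d'}(\rho/r)^t$. For $t\le D$, it is also at most the weighted geometric mean $r^{-d'(1-t/D)}(\rho/r)^t$. These two estimates give the upper bounds.

Part 2 follows from $(\rho/r)^d\le\rho^tr^{-\max\{t,d\}}$.

For part 3, fix $r$. One ball covers all grids with $2^{-\theta j}\le r$, and $O(\log(2/r))$ grids remain. If $2^{-j}\ge r$, the $j$th grid has $\lesssim2^{jd}\le r^{-d}$ points. Otherwise, it is covered by $\lesssim(2^{-\theta j}/r)^D\le r^{-d}$ balls. Hence $\dim_M(\mathcal M_d)\le d$.

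Conversely, $\mathcal N(2^{-j}/3,\mathcal M_d\cap B(0,2^{-\theta j}))\ge2^{jd}$. This gives $\dim_M(\mathcal M_d)\ge d$ and $\dim_t(\mathcal M_d)\ge d+\theta t$. ∎

## Appendix C. Useful results from other papers

**Lemma C.1 (Kolmogorov and Tikhomirov, 1959).** The logarithm of the sup-norm $\varepsilon$-covering number of the unit ball of $\mathcal H_\beta([0,1]^t)$ is at most $C(t,\beta)\,\varepsilon^{-t/\beta}$.

**Lemma C.2 (Theorem 11.3 of Györfi et al., 2002).** Suppose $|f_0|\le C$ and $\operatorname{Var}(Y\mid\mathbf X)\le v$. Let $\hat f$ be the least squares estimator from $n$ independent observations over a linear space $\mathcal F$ of dimension $K$, truncated at $\pm C$. Then, with a universal constant $c$,
$$\mathbb E\|\hat f-f_0\|_{L^2(\mathbb P_{\mathbf X})}^2\le c\max\{v,C^2\}\frac{K(1+\log n)}n+8\inf_{f\in\mathcal F}\|f-f_0\|^2_{L^2(\mathbb P_{\mathbf X})}.$$
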